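# The Optimal Regret Constant for Expert Advice in Gradually Evolving Worlds

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Lee, Chiang and Wu bounded the regret for $N$ experts in terms of three deviations: $D$ for the losses, $S$ for the offline strategy, and $V$ for the advice. We find the leading constant of the minimax regret in two regimes, for long horizons, even $S$ and $N\to\infty$. Let $m=1+S/2$. If $V=o(D)$ and $D\le\frac34m\ln N$, the minimax regret is $(\gamma+o(1))\sqrt{Dm\ln N}$, where*
$$\gamma=\max_{0<p<1}\frac{2(1-p)}{\sqrt{\ln(1/p)}}=1.2763\ldots$$
*The upper bound needs no restriction on $D$ and improves the constant $\sqrt2$ in the standard bound for optimistic Hedge. It rests on a new algorithm that temporarily trims the experts whose latest loss is high. If instead $V\ge4D$, the minimax regret is $(\sqrt2+o(1))\sqrt{Dm\ln N}$ for every $D$.*

**Keywords:** Minimax regret; Deviation; Expert advice; Lower bound

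## 1. Introduction

In prediction with expert advice, a player repeatedly mixes the recommendations of $N$ experts and competes with an offline strategy. When regret is measured in terms of the number $T$ of rounds, Hedge is asymptotically optimal down to its leading constant [2].

In a gradually evolving world, $T$ can be replaced by the deviation $D$, the sum of the squared $\ell_\infty$-distances between consecutive loss vectors [4]. The algorithm that does this is now called optimistic Hedge, and its regret is at most $\sqrt{2D\ln N}$ [10]. Lee, Chiang and Wu [7] also let the offline strategy move, with deviation $S$, and the advice move, with deviation $V$. They proved the upper bound in the first row of Table 1 and gave a lower bound of order $\sqrt{D(1+S)\ln N}$. This leaves open what the best possible bound is, and whether moving advice costs anything at all.

**Table 1.** Regret bounds, with $m=1+S/2$. The last two rows assume long horizons, even $S$ and $N\to\infty$.

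| Source | Setting | Regret |
|---|---|---|
| [7] | general | $O\big(\sqrt{(D+V)(\ln N+S\ln(NT))}\big)$ |
| [4, 10] | $S=0$ | at most $\sqrt{2D\ln N}$ |
| here | $V=o(D)$ | at most $(\gamma+o(1))\sqrt{Dm\ln N}$, tight if $D\le\frac34m\ln N$ |
| here | $V\ge4D$ | $(\sqrt2+o(1))\sqrt{Dm\ln N}$, tight |

**Contributions.** For $S=V=0$ we give an algorithm with regret at most $\gamma\sqrt{D\ln(9N/8)}$. We also show that for $D\le0.79\ln(N/11)$ no algorithm guarantees less than $\gamma\sqrt{D\ln(N/11)}$ over all horizons. Thus $\gamma$ is the best leading constant that is valid for every $D$. We then extend both bounds to dynamic strategies, and show that moving advice raises the constant to $\sqrt2$ but no further.

The reason for the difference is as follows. A jump of the loss vector leaves a gap between the experts' losses. The adversary must either spend more deviation to close the gap quickly, or let the player profit from it. Moving advice lets it close the gap at almost no cost in $D$.

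**Related Work.** Tracking bounds go back to Herbster and Warmuth [6]. Versions in terms of $D$, with a factor $\ln T$, also appear in [9, 13]. If constants are ignored, known tools remove both $\ln T$ and $V$ from the bound of [7]: the shifted entropy of Buchbinder et al. [1] and the hints of Rakhlin and Sridharan [10]. We use both and claim no novelty for that consequence. Steinhardt and Liang [11] replace $D$ by the deviation of the best expert. Tsuchiya [12] proves sharp constants for optimistic Hedge in zero-sum games, with lower bounds specific to that algorithm.

Our upper bound draws on the slack in the optimistic analysis, which [4, 10] exploit for smooth losses and games. NormalHedge [3] also gives some experts zero weight, but according to cumulative rather than latest loss. Our first adversary is a biased form of the halving argument [8], and combining restarted algorithms is an idea from [5].

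## 2. Preliminary

There are $K$ actions and $N$ experts. In round $t\in[T]$, the player sees a distribution $\xi_j^t$ over the actions from each expert $j$, and chooses a distribution $x^t$ over the experts. It then sees $f^t\in[-1,1]^K$. Expert $j$ loses $g_j^t=\langle f^t,\xi_j^t\rangle$, and the regret against distributions $\pi^1,\dots,\pi^T$ is $\sum_t\langle g^t,x^t-\pi^t\rangle$. Following [7], we assume
$$\sum_{t\ge1}\|f^t-f^{t-1}\|_\infty^2\le D,\qquad\sum_{t\ge2}\|\pi^t-\pi^{t-1}\|_1\le S,\qquad\sum_{t\ge1}\max_j\|\xi_j^t-\xi_j^{t-1}\|_1^2\le V.$$
The initial data $f^0,\xi^0$ are shown to the player. Charging for this initial round, as [7] does, adds at most 2 to our upper bounds and does not affect our lower bounds.

**Definition 2.1.** *$R(N,D,S,V)$ is the supremum over $K$ and $T$ of the minimax regret of a player who knows all the parameters.*

Write $z_\pm=\max\{\pm z,0\}$, $\kappa(z)=z-1-\ln z$ and $\operatorname{sp}(g)=\max_ig_i-\min_ig_i$. The maximum defining $\gamma$ is attained at $p=1/\lambda$, where $\lambda=3.512862\ldots$ solves $\lambda-1=2\ln\lambda$. Put
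$$c=\gamma^2/16=(\lambda-1)/(2\lambda^2)=0.101816\ldots,$$
so that $\kappa(\lambda)=c\lambda^2$.

**Fact 1** ([10, Lemma 1 and its proof]). *Run optimistic mirror descent on the simplex with rate $\eta$, hints $h^t$, and a regularizer that is $\nu$-strongly convex in $\ell_1$. Let $\epsilon_t=\|g^t-h^t\|_\infty$. On any interval, the regret against a fixed $\pi$ is at most*
$$B_\pi/\eta+\sum_t\min\{\eta\epsilon_t^2/(2\nu),\,2\epsilon_t\},$$
*where $B_\pi$ is the Bregman divergence of $\pi$ from the auxiliary iterate at the start of the interval. In particular, a fresh run of optimistic Hedge has regret at most $(\ln N)/\eta+\frac\eta2\sum_t\epsilon_t^2$.*

We use Cauchy's inequality in the form $(a+b)^2/(r+r')\le a^2/r+b^2/r'$. We write $F''\le C$ to mean that $F(z)-Cz^2/2$ is concave. The following elementary fact reduces several inequalities to finitely many evaluations.

**Fact 2.** *If $F''\le C$ on an interval of length $\ell$, where $C\ge0$, then $F$ is at least its smaller endpoint value minus $C\ell^2/8$.*

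## 3. Fixed Advice and Static Strategies

**Theorem 3.1.** *Let $N\ge12$ and $D>0$. Then $R(N,D,0,0)\le\gamma\sqrt{D\ln(9N/8)}$. If $D\le0.79\ln(N/11)$, then also $R(N,D,0,0)\ge\gamma\sqrt{D\ln(N/11)}$. If arbitrary real losses are allowed, both bounds hold for every $D$.*

### 3.1. The Lower Bound

Let expert $j$ always recommend action $j$, and let $f^0=0$. Put $k=\lfloor\ln(N/3)/\ln\lambda\rfloor$, so that $k\ln\lambda\ge\ln(N/11)$. Starting from $I_0=[N]$, let $I_i$ be a uniformly random subset of $I_{i-1}$ of size $\lfloor|I_{i-1}|/\lambda\rfloor$. Then $|I_k|\ge N\lambda^{-k}-\lambda/(\lambda-1)>1$.

There are $k$ phases. In the first round of phase $i$, the experts in $I_i$ lose $-\epsilon$ and all others lose $\epsilon$. Over the next $n$ rounds, the loss vector shrinks linearly to zero. The deviation is $k\epsilon^2(1+1/n)$, and we choose $\epsilon$ to make it $D$. The condition on $D$ gives $D\le k$, hence $\epsilon\le1$.

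An expert in $I_k$ has the smallest loss in every round, so no round contributes negative regret. In the first round of phase $i$, the player's expected weight on $I_i$ is at most $1/\lambda$. The expected regret is therefore at least
$$2(1-1/\lambda)k\epsilon=\gamma\sqrt{Dk\ln\lambda/(1+1/n)}.$$
Letting $n\to\infty$ proves the lower bound.

### 3.2. The Algorithm

Define the continuously differentiable function
$$H(v)=\begin{cases}1-v^2/4,&v\le0,\\1-v^2/6,&0\le v\le1.8,\\(10-3v)^2/46,&1.8\le v\le10/3,\\0,&v\ge10/3.\end{cases}$$
Let $\psi=1-H$ and $\bar H(v)=H(v_+)$. Let $\chi(v)=e^{-v}$ for $v\le0$, and $\chi(v)=\min\{e^{-v},H(v)/(1+v)\}$ for $v>0$. For $\beta\in[0,1]$, the function $\chi_\beta(v)=(1-\beta)e^{-v}+\beta\chi(v)$ is continuous and nonincreasing.

**Algorithm 1** Trimmed-Hedge

1. Set $w_i=1/N$ for all $i$.
2. In round $t\ge1$:
   - (a) For a level $\theta$, let $v_i=\eta g_i^{t-1}-\theta$ and $\beta=\min\{1,(\sum_iw_i-1)_+/\sum_iw_i\psi(v_i)\}$, with $0/0=0$ and $z/0=\infty$ for $z>0$.
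   - (b) Choose $\theta\in[\min_i\eta g_i^{t-1},\max_i\eta g_i^{t-1}]$ with $\sum_iw_i\chi_\beta(v_i)v_i=0$.
   - (c) Play $x_i=w_i\chi_\beta(v_i)/Z$, where $Z=\sum_iw_i\chi_\beta(v_i)$.
   - (d) Let $L=\eta\operatorname{sp}(g^t-g^{t-1})$, and multiply $w_i$ by $\exp(\eta\langle g^t,x\rangle-\eta g_i^t-cL^2)$.

The level exists by the intermediate value theorem, and $Z>0$ because some $v_i\le0$. With $\beta=0$ this is optimistic Hedge. Hoeffding's lemma would keep the total weight at most 1 if $c$ were $1/8$. Since $c$ is smaller, the total can exceed 1, and the algorithm responds by trimming.

**Theorem 3.2.** *For all $\eta>0$ and $g^0,\dots,g^T\in\mathbb R^N$, the regret of Trimmed-Hedge against any fixed expert is at most*
$$\frac{\ln(9N/8)}\eta+c\eta\sum_t\operatorname{sp}(g^t-g^{t-1})^2.$$

When $V=0$ the sum is at most $4D$, so optimizing $\eta$ gives the upper bound of Theorem 3.1.

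*Proof.* We rely on two lemmas, proved in Subsections 3.3 and 3.4. Let $\phi(v)=e^v\chi(v)$ and $\omega(v)=e^vH(v)-(1+v)\phi(v)$. Given $Y>0$ and $\delta\in\mathbb R$, put
$$\mu=\Big(\frac4{\min\{Y,4\}}+\frac{25}8\Big)^{-1},\qquad\sigma(a)=\sup_{z\ge0}\big[Ye^{-a}\bar H(a-\delta-z)-\omega(-z)\big]-\mu e^{-a}(\delta-a)_+^2.$$

**Lemma 3.1.** *We have $\omega\ge0$, $e^{-v}-\chi(v)\le\psi(v)/18$, and $\omega(-z)\ge\min\{z^2/4,1\}$ for $z\ge0$. For all $v\in\mathbb R$ and $a\ge0$,*
$$Ye^{-a}H(v+a-\delta)\le\sigma(a)+e^v-1-v,\tag{1}$$
$$Ye^{-a}H(v+a-\delta)\le\phi(v)\sigma(a)+\omega(v)+e^v\psi(v)\big[\tfrac25\mu\delta_+^2+\tfrac1{18}(Y-4)_+\big].\tag{2}$$

**Lemma 3.2.** *Let $L\ge0$, $q\in[0,1]$, $Y=e^{(1-q)L-cL^2}$ and $W=Y(q+(1-q)e^{-L})$. Then $W+Y/128\le9/8$. If $W+Y/128>1$, then for every $\delta$,*
$$q\sigma(0)+(1-q)\sigma(L)+\tfrac9{160}\mu\delta_+^2+\tfrac1{128}(Y-4)_+\le1.\tag{3}$$

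We show by induction that after Step 2(b),
$$\sum_iw_i\le9/8\qquad\text{and}\qquad\sum_iw_iH(v_i)\le1.\tag{4}$$
Both hold initially. The first, applied after round $T$, gives the theorem.

Assume (4), and mark the next round's quantities by primes. Step 2(a) gives $\beta\sum w_i\psi(v_i)\le1/8$ and $\sum w_i(1-\beta\psi(v_i))\le1$. Since $\omega\ge0$, we have $(1+v)\chi_\beta(v)\le1-\beta\psi(v)$, so Step 2(b) gives $Z\le1$.

Write $\eta g_i^t=v_i+a_i+\text{const}$ with $a_i\in[0,L]$, and choose $q\in[0,1]$ with $\langle a,x\rangle=(1-q)L$. Let $Y,W$ be as in Lemma 3.2. Then $w_i'=w_iYe^{-v_i-a_i}$, and $v_i'=v_i+a_i-\delta$ for some $\delta$. By convexity of $e^{-a}$ and the two lemmas,
$$\sum_iw_i'\le ZW+Y/144\le9/8.$$
If $\sum w_i'\le1$ we are done. Otherwise $W+Y/128>1$. Also $Z>8/9$, since $\frac89W+Y/144\le1$.

Next we bound $\delta$. Because $\chi_{\beta'}$ is nonincreasing, Step 2(b) and Chebyshev's sum inequality give $\sum w_i'v_i'\ge0$. By Jensen's inequality,
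$$1<\sum_iw_i'\le\sum_iw_i'e^{v_i'}=Ye^{-\delta}\sum_iw_i,$$
so $Y\ge\frac89e^\delta$.

This makes $\sigma$ convex on $[0,\infty)$. The supremum in its definition is convex in $a$, because $e^{-u}\bar H(u)$ is convex. For $0\le a<\delta$ and $d=\delta-a$, we have $\sigma(a)=e^{-a}(Y-\mu d^2)$. Its second derivative $e^{-a}(Y-\mu(d^2+4d+2))$ is nonnegative, since
$$Y/\mu\ge4+\tfrac{25}8Y\ge4+\tfrac{25}9e^\delta\ge\delta^2+4\delta+2.$$
At $a=\delta$, the term subtracted from the supremum has derivative zero, so the two pieces join convexly.

Finally, combine (1) and (2) with weights $1-\beta$ and $\beta$, multiply by $w_ie^{-v_i}$, and sum. Using $\langle v,x\rangle=0$ and $\frac18\le\frac9{64}Z$, we obtain
$$\sum_iw_i'H(v_i')\le1+Z\Big[\sum_ix_i\sigma(a_i)-1+\tfrac9{160}\mu\delta_+^2+\tfrac1{128}(Y-4)_+\Big].$$
Convexity gives $\sum x_i\sigma(a_i)\le q\sigma(0)+(1-q)\sigma(L)$, so the bracket is nonpositive by (3). □

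### 3.3. Proof of Lemma 3.1

The following bound is used here and in the next subsection.

**Lemma 3.3.** *For $\ell\ge0$, $r>0$ and $u\in\mathbb R$,*
$$\bar H(\ell-u)-u^2/r\le\max\{1-\ell^2/(6+r),\ (1-0.3\ell)_+\}.$$
*The second entry can be omitted if $\ell\le1.8$.*

*Proof.* A maximizing $u$ satisfies $2u/r=-\bar H'(\ell-u)$, so $0\le u\le\ell$. If $\ell-u\le1.8$, Cauchy's inequality gives the first entry. If $\ell-u\ge10/3$, the value is at most 0. Otherwise, stationarity shows that the value is $\frac9{46}(\frac{10}3-\ell+u)(\frac{10}3-\ell)\le(1-0.3\ell)_+$. □

**Step 1: the first three claims.** For $v>0$, $\omega(v)\ge0$ by the definition of $\chi$. For $z\in[0,2]$ and $z\ge2$, respectively,
$$\omega(-z)-\tfrac{z^2}4=(1-\tfrac z2)\big[e^{-z}(1+\tfrac z2)-(1-\tfrac z2)\big]\ge0,\qquad\omega(-z)-1=(z-2)\big(1-\tfrac{z+2}4e^{-z}\big)\ge0.$$

Clearly $H\le\phi\le1$. By its power series, $v^{-2}(e^v(1-v^2/6)-1-v)$ decreases for $v>0$. It is positive at $1.79$, so $\phi(v)=1$ for $v\le1.79$.

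Put $\Theta(v)=\frac25e^v\psi(v)$. We claim that for $v\in[1.79,2.9]$ and $z=v-1.76$,
$$\phi\ge1-\tfrac34z,\qquad\Theta\ge1+3.6z,\qquad\Theta\ge5.4z.\tag{5}$$
The function $\Theta$ is convex on this interval, and its tangents at $2.05$ and $2.45$ give the last two bounds. For the first, $\phi\ge0.98$ on $[1.79,1.8]$. On $[1.8,2.9]$ the function $\phi_0=e^vH/(1+v)$ is log-concave, so
$$\phi_0''\le\phi_0'^2/\phi_0\le\tfrac{36}{46}e^v/(1+v)<3.7.$$
At $v=1.8,2,2.2,2.4,2.6,2.8,2.9$, the values of $\phi_0+\frac34v$ exceed $2.343$, $2.356$, $2.358$, $2.352$, $2.343$, $2.340$, $2.346$. Fact 2 gives $\phi_0+\frac34v\ge2.32$, proving (5).

Hence $1-\phi\le e^v\psi/18$ for $v\le2.9$. For larger $v$ the same bound follows from $1-\phi\le\psi$ and $e^v>18$.

**Step 2: two inequalities.** Let $v,d>0$, $0<y\le\min\{Y,4\}$, and $\alpha=\mu/\min\{Y,4\}\ge2/33$. Since $\psi(v-d)\ge(d-v)_+^2/4$, Cauchy's inequality gives
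$$y\psi(v-d)+\tfrac8{25}v^2\ge\alpha yd^2.\tag{6}$$
We claim also that
$$yH(v-d)\le y\phi(v)+\omega(v)+\alpha yd^2(\Theta(v)-\phi(v)).\tag{7}$$

Suppose $v\le1.79$, so $\phi=1$. If $\Theta\ge1$, then (7) is immediate. Otherwise it follows from (6), multiplied by $1-\Theta$, once we know $\omega\ge\frac8{25}v^2(1-\Theta)$. Expanding in powers of $v$ and dropping positive terms gives
$$v^{-2}\big[\omega-\tfrac8{25}v^2(1-\Theta)\big]\ge10^{-4}(133-204v^2+18v^3+51v^4+23v^5+6v^6).$$
This is positive, as one sees by applying $v^n\ge1+\frac n2(v^2-1)$ for $n=3,\dots,6$.

For $v\ge1.79$ we have $\Theta\ge1\ge\phi$, so it suffices to show, for $d\le v$, that
$$H(v-d)\le\phi+\tfrac2{33}(\Theta-\phi)d^2.$$

- If $v\le2.9$, the right side increases with $\phi$ and $\Theta$. By (5) it is at least $1-\frac34z+zd^2/3.8$. Apply Lemma 3.3 with $\ell=v$ and $r=3.8/z$. Both entries of the maximum are at most $1-\frac34z$, because $v^2-4.5v+5.07>0$ and $0.3v\ge\frac34z$.
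- If $v\ge2.9$, then $\Theta-\phi\ge6$ and $2.2H(v)\le\phi(v)$. Cauchy's inequality gives $H(v-d)\le\frac9{46}((\frac{10}3-v)_++d)^2\le2.2H(v)+\frac4{11}d^2$, as required.

**Step 3: inequalities (1) and (2).** If $v\le0$, their left side is at most $\sigma(a)+\omega(v)$. For $a\ge\delta$ this holds by the definition of $\sigma$, and for $a<\delta$ because $\mu\le Y/4$. Both inequalities follow, since $\phi(v)=1$ and $\omega(v)\le e^v-1-v$.

If $v>0$ and $a\ge\delta$, log-concavity of $H$ on $[0,10/3)$ gives $H(v+a-\delta)\le H(v)H(a-\delta)$. The left side is thus at most $\phi(v)\sigma(a)\le\sigma(a)$.

If $v>0$ and $a<\delta$, put $d=\delta-a$ and $y=\min\{Y,4\}e^{-a}$, so that $\alpha y=\mu e^{-a}$. The left side is at most $yH(v-d)+(Y-4)_+e^{-a}$. Now (6) gives (1). Inequality (7), together with $e^{-a}\le e^{-a}\phi+e^v\psi/18$ and $e^{-a}d^2\le\delta^2$, gives (2). □

### 3.4. Proof of Lemma 3.2

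Define the following functions of $L$, by continuity at 0:
$$U=\frac L{1-e^{-L}},\qquad\bar q=\frac1L-\frac1{e^L-1},\qquad\Delta=\kappa(U)-cL^2,$$
$$E=\tfrac1{40}e^{-L^2/12},\qquad A=\max\Big\{\frac4U+\frac{25}8,\frac{17}4\Big\},\qquad B=\frac{6e^L}U+4.$$
The next lemma is proved in Subsection 3.5.

**Lemma 3.4.** *If $L\ge4.6$, then $\Delta+U/128\le0$. If $L\le4.6$, then $|\Delta|\le0.092$, $\Delta+U/128\le\ln\frac98$, and*
$$1.05\Delta_++(L/160)^2+\tfrac{1.3}{128}(L-3)_+\le EL^2,\tag{8}$$
$$\tfrac{151}{160}EA\le(\bar q-\tfrac1{20})^2,\qquad\tfrac{151}{160}EB\le(\tfrac{159}{160}-\bar q)^2.\tag{9}$$

With $s=L(q-\bar q)\ge-1$ and $s'=s+U/128$, direct substitution gives
$$Y=Ue^{\Delta-s},\qquad W=(1+s)e^{\Delta-s},\qquad W+Y/128=(1+s')e^{-s'}e^{\Delta+U/128}.$$
This proves $W+Y/128\le9/8$. Assume from now on that $W+Y/128>1$, so $L<4.6$. For $s\le0.1$ we have $(1+s)e^{-s}\le1-0.45s^2$, and hence
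$$W-1\le1.05\Delta_+-0.45s^2.\tag{10}$$

**Case 1: $q\le9/160$.** The quantity $1+s'=\frac{129}{128}U-(1-q)L$ is convex in $L$ and below $0.56$ at $L=1.4$ and $L=4.6$. As $0.56e^{0.44}<8/9$, our assumption forces $L<1.4$. Then $Y<4$, $(1-q)e^{-L}\ge1/5$ and $s\le-0.33L$. By (8) and (10), $W\le1-0.024L^2$.

Since $\sigma(a)\le e^{-a}(Y-\mu(\delta-a)_+^2)$ and $\mu<1/4$, the left side of (3) is at most
$$W+\mu\big[\delta_+^2/17-(\delta-L)_+^2/5\big]\le W+L^2/48\le1.$$

**Case 2: $q>9/160$.** The case $q=1$ is immediate, so let $q<1$. Put
$$q_0=q-\tfrac9{160},\qquad q_1=1-q,\qquad W_1=q_1Ye^{-L},\qquad\rho=\frac1{q_0\mu}+\frac4{q_1}.$$
We have $\sigma(0)\le Y-\mu\delta_+^2$. Since $Ye^{-L}\le1$, the bound on $\omega(-z)$ in Lemma 3.1 gives
$$\sigma(L)\le\sup_{z\ge0}\big[Ye^{-L}\bar H(L-\delta_+-z)-z^2/4\big].$$
Moreover, $q_0\mu\delta_+^2+q_1z^2/4\ge(\delta_++z)^2/\rho$. By Lemma 3.3 with $r=W_1\rho$, it suffices to prove
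$$X:=W-1+\tfrac1{128}(Y-4)_+\le\frac{L^2}{\rho+6/W_1},\tag{11}$$
$$qY+(1-0.3L)_+W_1+\tfrac1{128}(Y-4)_+\le1\qquad\text{for }L\ge1.8.\tag{12}$$

*Proof of (11).* Let $M=\max\{1,U/Y\}$, so that $\rho+6/W_1\le M(A/q_0+B/q_1)$. Put $s_0=L/160$ and $u=q-\bar q-\frac1{160}$, so that $s-s_0=Lu$. We first show
$$MX\le1.05\Delta_++s_0^2+\tfrac{1.3}{128}(L-3)_+-\tfrac14(s-s_0)^2.\tag{13}$$
Note that $U\le3.16+(L-3)_+$.

If $s\ge\Delta$, then $M=U/Y$ and $M(Y-4)_+\le(L-3)_+$. Also
$$M(W-1)=1+s-e^{s-\Delta}\le\Delta-\tfrac12(s-\Delta)^2\le\Delta+\tfrac12(\Delta-s_0)^2-\tfrac14(s-s_0)^2.$$
This gives (13), since $|\Delta|\le0.092$.

If $s<\Delta$, then $M=1$. With $b=1.1U\le5.25$,
$$Y\le b(1+s_-+s_-^2)\le1.15b+14s^2\le4+1.3(L-3)_++14s^2.$$
Combine this with (10). As $0.45-\frac{14}{128}\ge\frac13$ and $s^2/3+s_0^2\ge(s-s_0)^2/4$, we again get (13).

By (8) and (13), $MX\le L^2(E-u^2/4)$. Now $q_0-u=\bar q-\frac1{20}$, $q_1+u=\frac{159}{160}-\bar q$ and $q_0+q_1=\frac{151}{160}$. So (9) yields
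$$P:=q_0q_1+u^2=\frac{q_1(q_0-u)^2+q_0(q_1+u)^2}{q_0+q_1}\ge E(q_1A+q_0B)\ge4E.$$
Therefore
$$E-u^2/4\le E(1-u^2/P)=Eq_0q_1/P\le(A/q_0+B/q_1)^{-1},$$
which proves (11).

*Proof of (12).* First let $L\ge10/3$. By the definition of $\gamma$,
$$qY\le q\exp\big((1-q)^2/(4c)\big)\le1.$$
This is the step that the adversary of Subsection 3.1 makes tight. If $Y>4$, then $q=1-cL-(\ln Y)/L\le1-2\sqrt{c\ln Y}$. The function $Y(1-2\sqrt{c\ln Y})$ is below 1 at $Y=4$ and has slope below $-0.02$ from there on. This absorbs the last term of (12).

Now let $1.8\le L\le10/3$, and put $\zeta=(1-0.3L)e^{-L}$ and $\Lambda=L/(1-\zeta)$. We claim that $\kappa(\Lambda)\le cL^2$. By convexity, $\kappa(\Lambda)\le\kappa(L)+(\Lambda-1)\zeta$. So we need $\Gamma(L):=cL^2-\kappa(L)\ge(\Lambda-1)\zeta$. Here $\Gamma(\lambda)=0$ and
$$\Gamma'(L)=2cL-1+1/L=-2c(1-\lambda'/L)(\lambda-L),\qquad\lambda'=1/(2c\lambda)<1.4.$$

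- On $[2.8,10/3]$ we have $\Lambda\le1.01L$, so $(\Lambda-1)e^{-L}\le0.112$. Meanwhile $\Gamma\ge\frac c2(\lambda-L)^2\ge2c(\lambda-\frac{10}3)(\frac{10}3-L)\ge0.12(1-0.3L)$.
- On $[1.8,2.8]$ we have $\Lambda\le1.083L$, so $(\Lambda-1)e^{-L}\le0.16$. Since $\Gamma'\le-0.07$ there and $\Gamma(2.8)>0.027$, we have $\Gamma\ge0.16(1-0.3L)$.

The claim follows, and it implies $\Lambda\le\lambda$. As $(1-q)L=\ln Y+cL^2\ge\ln Y+\kappa(\Lambda)$,
$$qY+(1-0.3L)W_1=Y\Big(1-\frac{(1-q)L}\Lambda\Big)\le\frac Y\Lambda\Big(1-\ln\frac Y\Lambda\Big).$$
The right side is at most 1, and its slope in $Y$ is below $-0.03$ for $Y\ge4$. This proves (12). □

### 3.5. Proof of Lemma 3.4

Let $a_k=4\pi^2k^2$ and $\varepsilon=\Delta/L^2$. The standard expansions of $\coth$ and $\sinh$ give
$$\varepsilon=\sum_{k\ge1}\Big(\frac2{L^2+a_k}+\int_0^1\frac{dz}{a_k+zL^2}\Big)-c,\qquad\bar q=\frac12-\sum_{k\ge1}\frac{2L}{L^2+a_k}.$$
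Thus $\varepsilon$ is convex and decreasing as a function of $L^2$. On $[0,4.6]$, $\bar q$ decreases and $0\le\bar q''\le\sum_k12L/a_k^2=L/120$.

Let $F_0=E-1.05\varepsilon$. Let $F_1,F_2$ be the logarithms of the ratios of right side to left side in the two inequalities of (9).

**Table 2.** The first two rows are rounded to the last digit, and the others are rounded down.

| $L$ | 0 | 1 | 1.5 | 2 | 2.5 | 3 | 3.6 | 4.6 |
|---|---|---|---|---|---|---|---|---|
| $10^3\varepsilon$ | 23.184 | 21.486 | 19.463 | 16.803 | 13.644 | 10.129 | 5.629 | −2.074 |
| $\bar q$ | .50000 | .41802 | .37945 | .34348 | .31057 | .28094 | .24969 | .20724 |
| $10^3F_0$ | .65 | .44 | .28 | .27 | .52 | 1.17 | 2.57 | 6.46 |
| $F_1$ | .186 | .098 | .065 | .048 | .053 | .085 | .157 | .363 |
| $F_2$ | .032 | .064 | .073 | .076 | .076 | .077 | .087 | .143 |

For $L\ge4.6$ we have $\Delta\le-0.002L^2$ and $U\le1.02L$, which gives the first claim. For $L\le4.6$ we have $\Delta\ge-0.05$. Bounding $\varepsilon$ by its chords in $L^2$ between $L=0,2.5,3,3.6,4.6$ gives:

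- on $[0,3]$, $\Delta\le0.0916$, while $U\le3.16$;
- on $[3,3.6]$, $\Delta\le L^2(0.02036-0.001136L^2)$, while $U\le(L^2+10)/6$;
- on $[3.6,4.6]$, $\Delta\le0.073$, while $U\le4.65$.

In each range, $\Delta\le0.092$ and $\Delta+U/128\le0.117<\ln\frac98$.

As a function of $L^2$, $F_0$ has second derivative at most $E/144$. Applying Fact 2 between consecutive columns gives $F_0\ge10^{-4}$ for $L\le3$ and $F_0\ge10^{-3}$ for $3\le L\le4.6$. Since also $E\ge0.004$ and $(L-3)_+\le L^2/12$, we obtain (8).

Both $A$ and $B$ are log-convex in $L$, because $1/U=\int_0^1e^{-zL}dz$. Hence
$$F_1''\le\tfrac16+2\bar q''/(\bar q-\tfrac1{20})\le\tfrac23,\qquad F_2''\le\tfrac16.$$
Applying Fact 2 between consecutive columns gives $F_1,F_2>0$, which proves (9). □

## 4. Dynamic Strategies and Evolving Advice

We now return to the full model, with $m=1+S/2$.

**Theorem 4.1.** *For $N\ge12$, $D>0$ and $S,V\ge0$,*
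$$R(N,D,S,V)\le\big(1+O((\ln N)^{-1/4})\big)\min\big\{\gamma(\sqrt D+\sqrt V),\sqrt{2D}\big\}\sqrt{m\ln N},$$
*with an absolute implied constant. If $S$ is an even integer, then:*

*(a) $R(N,D,S,V)\ge\gamma\sqrt{Dm\ln(N/11)}$ whenever $D\le0.79\,m\ln(N/11)$;*

*(b) $R(N,D,S,V)\ge(1-o(1))\sqrt{2Dm\ln N}$ whenever $V\ge4D$, where the $o(1)$ term depends only on $N$.*

*Proof.* The upper bound relies on the following lemma, proved in Subsection 4.1.

**Lemma 4.1.** *Suppose a hint $h^t$ is known before round $t$, and $\epsilon_t=\|g^t-h^t\|_\infty$ satisfies $\sum_t\epsilon_t^2\le G$. Let $C\in[1,2]$. Suppose that for each $\eta$, some algorithm $\mathcal A$, started at any round and stopped at any later one, has static regret at most $(1+\ln N)/\eta+\frac14C^2\eta\sum_t\epsilon_t^2$, with the sum over the rounds it plays. Then some algorithm has regret at most $(1+O((\ln N)^{-1/4}))C\sqrt{Gm\ln N}$ against all strategies of deviation at most $S$.*

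As observed in [7], $\|g^t-g^{t-1}\|_\infty\le\|f^t-f^{t-1}\|_\infty+\max_j\|\xi_j^t-\xi_j^{t-1}\|_1$. By Theorem 3.2, the lemma applies to Trimmed-Hedge with $h^t=g^{t-1}$, $G=(\sqrt D+\sqrt V)^2$ and $C=\gamma$. By Fact 1, it also applies to optimistic Hedge with $h_j^t=\langle f^{t-1},\xi_j^t\rangle$, $G=D$ and $C=\sqrt2$. This proves the upper bound.

For (a), concatenate $m$ independent copies of the construction in Subsection 3.1, each with deviation $D/m$. Following a best expert in each copy takes at most $m-1$ switches, which is $\ell_1$-deviation at most $S$.

For (b), use $K=N+2$ actions, the last two of which always lose $1$ and $-1$. Each phase begins from the state in which action $j\le N$ has loss 0 and expert $j$ recommends it. In the first round of the phase, action $j$ loses $\epsilon r_j$, where the $r_j$ are fresh independent uniform signs.

Over the next $n$ rounds, action $j$ loses $\epsilon'r_j$, with $\epsilon'$ decreasing linearly to 0. During these rounds, expert $j$ puts mass $\epsilon'/(1+\epsilon')$ on the constant action with loss $-r_j$, and the rest on action $j$. Every expert then loses exactly 0, and so does the player.

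A phase uses loss deviation $\epsilon^2(1+1/n)$ and at most four times as much advice deviation. Take $m$ segments of $k$ phases each, with $mk\epsilon^2(1+1/n)=D$ and $k$ large enough that $\epsilon\le1$. The player's expected loss is zero. In each segment, the experts' total losses are $\epsilon$ times $N$ independent sums of $k$ signs.

Compare with the best expert of each segment, and let $k,n\to\infty$. By the central limit theorem, the expected regret tends to $\sqrt{Dm}$ times the expected maximum of $N$ independent standard normal variables. That expectation is $(1-o(1))\sqrt{2\ln N}$, as in the classical lower bound [2, Section 3.7]. □

### 4.1. Proof of Lemma 4.1

Set $\eta=(2/C)\sqrt{m\ln N/G}$ and $J=(\ln N)^{1/4}$. Divide time online into blocks, closing a block as soon as its sum of $\epsilon_t^2$ reaches $G/(mJ^2)$. There are at most $Q=1+\lfloor mJ^2\rfloor$ blocks.

Let $\mathcal B$ be optimistic mirror descent, run throughout with rate $J\eta$ and the shifted entropy $\sum_j(x_j+\frac1N)\ln(x_j+\frac1N)$. On the simplex this regularizer is $\frac12$-strongly convex, and its Bregman divergences are at most $2\ln(N+1)$.

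For each $I\subseteq[Q]$, define a strategy that follows $\mathcal B$ on the blocks in $I$, and a fresh copy of $\mathcal A$ on each maximal run of other blocks. Let $x_I^t$ be its play. Combine these $2^Q$ strategies by optimistic Hedge with hints $\langle h^t,x_I^t\rangle$. By Fact 1, the combination loses at most $\sqrt{2GQ\ln2}$ more than any one of them.

Consider a sequence of experts with $k$ switches, and let $I$ be the set of blocks that contain a switch. The other blocks form at most $k+1$ runs, on each of which the sequence is constant. The blocks in $I$ split into at most $2k$ intervals on which it is constant. Apply Fact 1 to these intervals, using the bound $2\epsilon_t$ in the last round of a block and $J\eta\epsilon_t^2$ elsewhere. The combined algorithm has regret at most
$$\frac{(k+1)(1+\ln N)}\eta+\frac{C^2\eta G}4+\frac{4k\ln(N+1)}{J\eta}+\frac{k\eta G}{mJ}+2\sqrt{QG}+\sqrt{2GQ\ln2}.$$

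This bound is affine in $k$. By successive maximal couplings, distributions $\pi^t$ of deviation at most $S$ are the marginals of a random expert sequence with at most $S/2=m-1$ switches in expectation. Averaging therefore replaces $k$ by $m-1$. The first two terms become $(1+O(1/\ln N))C\sqrt{Gm\ln N}$, and the others total $O(\sqrt{Gm\ln N}/J)$. □

**Remark 4.1.** The algorithm of Lemma 4.1 maintains $2^Q$ strategies and is meant only to establish the minimax value. We have not determined the constant when $V/D$ is a fixed number in $(0,4)$, nor when $V=o(D)$, the losses are bounded, and $D$ exceeds the range in Theorem 4.1(a).
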